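# Relaxations with sparse and order-optimal local minimisers for low-rank PSD-matrix approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutchings and Gauthier relaxed the column-sampling problem for Nyström approximation to the minimisation of a pseudoconvex map $R$. Pseudoconvexity excludes spurious stationary points, but it does not control the number of selected columns. We construct a differentiable relaxation whose stationary points all meet prescribed error tolerances and whose local minimisers are all sparse. For suitable parameters, every local minimiser selects $\mathcal O(r/\varepsilon)$ columns and has a trace error within a factor $1+\varepsilon$ of the best rank-$r$ error. For every eigenvalue profile, the relaxation is worst-case optimal for five error maps simultaneously, up to absolute constants in the error and in the sample size. In the same sense, we determine the worst case of the smallest value of $R$ attainable with $m$ columns. For eigenvalues $j^{-\gamma}$, $\gamma>1$, this value has order $m^{-\gamma}(\log m)^{\gamma+1}$, whereas the new relaxation guarantees a squared Frobenius error of order $m^{1-2\gamma}$.

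**Key words.** Nyström approximation, differentiable relaxation, local minimisers, concave penalty, worst-case error.

**MSC codes.** 65F55, 90C26, 41A25.

## 1. Introduction.

A Nyström approximation reconstructs a positive-semidefinite (PSD) matrix $\mathbf K$ from some of its columns, and choosing these columns is known as the *column sampling problem* (CSP). Hutchings and Gauthier [13] encode a sample as the support of a vector and minimise an energy-based map $R$ which dominates several Nyström errors. Their main theorem [13, Theorem 2.5] states that $R$ is quasiconvex, and pseudoconvex on a suitable cone. Stationary points in this cone are thus global minimisers. However, the vector selecting every column is a global minimiser, so the optimisation has to be interrupted, and the theorem says nothing about the resulting sample. Tighter error bounds and the role of the spectrum are left open in [13, Section 6].

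In this work, we obtain a stronger type of guarantee, in which local optimality implies both accuracy and sparsity (Theorem 2.2). The resulting trade-off between the two is worst-case optimal, up to constants, for every eigenvalue profile (Theorem 2.4). We also characterise the best trade-off that $R$ can certify (Theorem 2.6). For polynomially decaying spectra, it is polynomially worse for the Frobenius and spectral errors, and even the exact minimisation of $R$ over samples of a given size can select suboptimal columns (Proposition 4.2).

Accurate samples are already known to exist. Volume sampling gives relative trace errors with the optimal number of columns [7, 12]. Spectral-norm bounds follow from barrier and interlacing methods [1, 2, 3, 6], and maximal-volume samples satisfy sharp entrywise bounds [17]; see [18] for locally maximal volumes. We do not improve the constants in these results. Other continuous formulations of the CSP appear in [10, 15]. To our knowledge, no differentiable relaxation of the CSP was known to achieve order-optimal trace, Frobenius and spectral errors at all its local minimisers.

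For $R$, importance sampling gives the value $\operatorname{trace}(\mathbf K)^2/m$ with $m$ columns [8]. The optimal positive quadratures of [16] give bounds in terms of the spectrum of the matrix with entries $|\mathbf K_{i,j}|^2$, which the spectrum of $\mathbf K$ does not determine. The two-sided characterisation in Theorem 2.6 appears to be new.

Regarding methods, the closest work we know of is that of Friedland [9], who approaches sparsification variationally through a two-sided log-determinant barrier; we claim no priority for this principle. Logarithmic penalties are classical [4], as is the use of second-order conditions to limit the support of local minimisers [5]. Continuous extensions of determinant maximisation are studied in [11].

Section 2 introduces the relaxations and states the main results. A coordinate-descent procedure is analysed in Section 3, polynomial spectra are treated in Section 4, and Section 5 discusses limitations. The two appendices contain the proofs.

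## 2. Overall framework and notations.

We write $[N]=\{1,\dots,N\}$, and we denote by $\mathbf e_i$ the canonical basis vectors, by $\mathbb 1$ the all-ones vector and by $\preceq$ the Loewner order. The PSD matrix $\mathbf K\in\mathbb C^{N\times N}$ has eigenvalues $\lambda_1(\mathbf K)\ge\lambda_2(\mathbf K)\ge\cdots$, and $\mathbf K_r^\star$ is a rank-$r$ spectral truncation of $\mathbf K$. Zero rows and columns can be deleted, so we assume that $\mathbf K$ has a positive diagonal.

**2.1. Nyström approximation and error maps.** A *selection vector* $v\in\mathbb R^N$ has support $\mathbb I_v=\{i: v_i\ne0\}$. With $\mathbb I=\mathbb I_v$, we set

$$\hat{\mathbf K}(v)=\mathbf K_{\bullet,\mathbb I}(\mathbf K_{\mathbb I,\mathbb I})^\dagger\mathbf K_{\mathbb I,\bullet}\quad\text{and}\quad \mathbf E=\mathbf E(v)=\mathbf K-\hat{\mathbf K}(v),$$

so that $0\preceq\mathbf E\preceq\mathbf K$. The five error maps of [13] are

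$$C_{\rm tr}=\operatorname{trace}(\mathbf E),\quad C_{\rm F}=\|\mathbf E\|_{\rm F}^2,\quad C_{\rm sp}=\|\mathbf E\|_{\rm sp}^2,\quad C_{\rm P}=\operatorname{trace}(\mathbf{EK}),\quad C_{\rm PP}=2C_{\rm P}-C_{\rm F}.$$

Let $\mathbf S$ be the matrix with entries $|\mathbf K_{i,j}|^2$. The energy-based maps are

$$D(v)=(\mathbb 1-v)^*\mathbf S(\mathbb 1-v)\quad\text{and}\quad R(v)=\min_{c\ge0}D(cv).$$

By [13, Lemma 2.8], on $\mathbb R^N$ we have

$$C_{\rm sp}\le C_{\rm F}\le C_{\rm P}\le C_{\rm PP}\le R\le D.\tag{2.1}$$

*Remark 2.1.* If all minimisers are to be sparse, quasiconvexity has to be given up. Consider a quasiconvex objective on a convex subset of $\mathbb R^N_{\ge0}$, both being invariant under the permutations that preserve $\mathbf K$. For a circulant $\mathbf K$, averaging the cyclic shifts of a non-zero minimiser yields a minimiser with full support. ◁

Both relaxations below use the penalty

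$$\varphi(p)=\begin{cases}\log(1+p)&\text{if }0\le p\le1,\\ \log2+(p-1)/2&\text{if }p\ge1.\end{cases}$$

It is concave and continuously differentiable, with $1/2\le\varphi'\le1$ and $\log(1+p)\le\varphi(p)\le p$. A vector $v\ge0$ is *stationary* for a map if all partial derivatives at $v$ are non-negative and those indexed by $\mathbb I_v$ vanish. Local minimisers need not be strict.

**2.2. First relaxation: penalised determinant.** Fix tolerances $\mathbf f\in\mathbb R^N_{>0}$ and $s>0$. We define

$$\mathbf H(v)=\mathbf I+\tfrac1s\mathbf K^{1/2}\operatorname{diag}(v-\mathbb 1)\mathbf K^{1/2}\quad\text{and}\quad\Omega=\{v\in\mathbb R^N_{\ge0}:\mathbf H(v)\succ0\}.$$

The set $\Omega$ is convex, is relatively open in $\mathbb R^N_{\ge0}$, and contains $\mathbb 1$. On $\Omega$, we consider the continuously differentiable map

$$\Psi(v)=-\log\det\mathbf H(v)+\sum_{i\in[N]}\varphi(f_iv_i/s).$$

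The energy of [13] appears here as a Taylor term: the quadratic part of $-\log\det\mathbf H$ at $\mathbb 1$ is $D/(2s^2)$.

For an integer $r\ge0$ and $\varepsilon>0$, we call $\mathbf f$ *$(r,\varepsilon)$-admissible* if some matrix $\mathbf L$ of rank at most $r$ satisfies

$$0\preceq\mathbf L\preceq\mathbf K\quad\text{and}\quad(1+\varepsilon)(\mathbf K-\mathbf L)_{i,i}\le f_i,\quad i\in[N].$$

For instance, $\mathbf L$ may be a spectral truncation, a preliminary Nyström approximation, or zero.

**Theorem 2.2.** *The map $\Psi$ attains its minimum on $\Omega$, and every stationary point $v$ satisfies*

$$\mathbf E(v)_{i,i}\le f_i\ \ (i\in[N]),\qquad\|\mathbf E(v)\|_{\rm sp}<s,\qquad\mathbf E(v)\preceq2s\mathbf K(\mathbf K+s\mathbf I)^{-1}.\tag{2.2}$$

*If $\mathbf f$ is $(r,\varepsilon)$-admissible, then every local minimiser $v$ also satisfies*

$$\operatorname{card}(\mathbb I_v)\le\Big(2+\frac4\varepsilon\Big)\Big(r+\frac{\mathbf f^*\mathbb 1}{s}\Big).\tag{2.3}$$

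The map $\Psi$ does not involve $r$ or $\varepsilon$, so (2.3) holds for all admissible pairs at once. One choice of tolerances gives relative-error bounds.

**Corollary 2.3.** *Let $r\ge1$, $\varepsilon\in(0,1]$ and $T=\operatorname{trace}(\mathbf K-\mathbf K_r^\star)>0$. Set $s=T/r$ and $\mathbf f=(1+\frac\varepsilon2)\operatorname{diag}(\mathbf K-\mathbf K_r^\star)+\frac{\varepsilon T}{2N}\mathbb 1$. Every local minimiser $v$ of $\Psi$ satisfies*

$$\operatorname{card}(\mathbb I_v)\le30r/\varepsilon,\qquad C_{\rm tr}(v)\le(1+\varepsilon)T,\qquad\|\mathbf E(v)\|_{\rm sp}<T/r.$$

In the worst case, the trace bound alone requires a number of columns of order $r/\varepsilon$, whatever the selection rule [7, 12].

**2.3. Worst-case optimality.** A *profile* is a non-increasing summable sequence $\lambda=(\lambda_j)_{j\ge1}$ of non-negative numbers. Let $\mathcal K(\lambda)$ be the class of PSD matrices, of any order, such that $\lambda_j(\mathbf K)\le\lambda_j$ for all $j$. We set $T_n=\sum_{j>n}\lambda_j$, $t_n=T_n/n$, and

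$$B_{\rm tr}(t)=\sum_j\min(\lambda_j,t),\qquad B_{\rm F}(t)=\sum_j\min(\lambda_j,t)^2,\qquad B_{\rm sp}(t)=\min(\lambda_1,t)^2,$$

$$B_{\rm P}(t)=B_{\rm PP}(t)=\sum_j\lambda_j\min(\lambda_j,t).$$

**Theorem 2.4.** *For every profile $\lambda$ and every $\mathrm X\in\{\rm tr,F,sp,P,PP\}$, the following hold.*

*(i) Let $\mathbf K\in\mathcal K(\lambda)$ and $n\ge1$, with $t_n>0$. Set $s=t_n$ and $\mathbf f=3\operatorname{diag}(\mathbf K-\mathbf K_n^\star)+\frac s{8N}\mathbb 1$. Every local minimiser $v$ of $\Psi$ satisfies $\operatorname{card}(\mathbb I_v)\le16n$ and $C_{\rm X}(v)\le4B_{\rm X}(t_n)$.*

*(ii) For every $m\ge1$,*

$$\sup_{\mathbf K\in\mathcal K(\lambda)}\ \min_{\operatorname{card}(\mathbb I_v)\le m}C_{\rm X}(v)\ge\frac{B_{\rm X}(t_{4m})}{184}.$$

**2.4. Second relaxation: penalised energy.** The same penalty can be added to $D$. Let $\mathcal W_n$ be the set of positive sequences $\alpha=(\alpha_j)_{j\ge1}$ such that $\alpha_j\alpha_k<1$ for at most $n$ ordered pairs $(j,k)$. Let $\{\mathbf u_j\}$ be an orthonormal basis of eigenvectors of $\mathbf K$. For $n\ge1$ and $\alpha\in\mathcal W_n$, we set

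$$\mathbf f=\operatorname{diag}\Big(\sum_j\alpha_j\lambda_j(\mathbf K)\mathbf u_j\mathbf u_j^*\Big),\qquad h=\frac{\mathbf f^*\mathbb 1}n,\qquad\Phi(v)=D(v)+16h^2\sum_{i\in[N]}\varphi(f_iv_i/h).$$

**Proposition 2.5.** *The map $\Phi$ attains its minimum on $\mathbb R^N_{\ge0}$. Every stationary point $v$ satisfies*

$$R(v)\le D(v)\le\frac8n\Big(\sum_j\alpha_j\lambda_j(\mathbf K)\Big)^2,$$

*and every local minimiser has at most $4n$ non-zero entries.*

Constant weights $\alpha_j=1$ recover the order of the importance-sampling bound. Optimising the weights gives the best possible order. To state this, we introduce

$$G_n=\inf_{\alpha\in\mathcal W_n}\sum_j\alpha_j\lambda_j,\qquad\Gamma_n=\min\Big(\|\lambda\|_2^2,\frac{G_n^2}n\Big),\qquad W_m=\sup_{\mathbf K\in\mathcal K(\lambda)}\ \inf_{v\ge0,\ \operatorname{card}(\mathbb I_v)\le m}R(v).$$

**Theorem 2.6.** *For every profile and every $m\ge1$, we have*

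$$W_{4m}\le8\,\Gamma_m\qquad\text{and}\qquad W_m\ge\Gamma_{8m}/328.$$

*The lower bound remains valid if signed selection vectors are allowed.*

In particular, the lower bound applies to the value of $R$ after $m$ steps of any of the sampling strategies of [13].

## 3. Sampling by coordinate descent.

Approximate optimality along each coordinate suffices for a version of Theorem 2.2. For $v\in\Omega$, we set

$$\mathbf Z=\mathbf K^{1/2}\mathbf H(v)^{-1}\mathbf K^{1/2},\qquad p_i=f_iv_i/s,\qquad b_i=\mathbf Z_{i,i}/f_i>0.\tag{3.1}$$

Replacing $p_i$ by $p\ge0$ is a rank-one modification of $\mathbf H$. The new vector lies in $\Omega$ if and only if $1+(p-p_i)b_i>0$, and $\Psi$ then changes by

$$\varphi(p)-\varphi(p_i)-\log\big(1+(p-p_i)b_i\big).\tag{3.2}$$

With $z_i=1/b_i-p_i$, the derivative of (3.2) has the sign of $z_i-1+\max(p-1,0)$. Exact minimisation along coordinate $i$ is therefore the thresholding update

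$$p_i\leftarrow0\ \text{ if }z_i\ge1,\qquad p_i\leftarrow2-z_i\ \text{ otherwise}.\tag{3.3}$$

If $v_i$ changes by $\delta$, then $\mathbf Z$ becomes $\mathbf Z-\delta\,\mathbf Z_{\bullet,i}\mathbf Z_{i,\bullet}/(s+\delta\mathbf Z_{i,i})$. An update thus costs $\mathcal O(N^2)$ operations.

> **Algorithm 1.** Column sampling by coordinate descent.
>
> **Input:** $\mathbf K$, $\mathbf f$, $s$ and $\varepsilon\in(0,1]$.
>
> 1. Set $v=\mathbb 1$ and $\mathbf Z=\mathbf K$.
> 2. Apply (3.3) successively for $i=1,\dots,N$.
> 3. While some update (3.3) lowers $\Psi$ by more than $\varepsilon/10$, apply one such update.
>
> **Output:** the subset $\mathbb I_v$.

**Theorem 3.1.** *Algorithm 1 stops after at most*

$$N+\frac{10}\varepsilon\Big(\frac{\mathbf f^*\mathbb 1}s+\sum_i\log\max(1,\mathbf K_{i,i}/f_i)\Big)$$

*updates. Its output satisfies (2.2) with $f_i$ replaced by $(1+\varepsilon/4)f_i$. If $\mathbf f$ is $(r,\varepsilon)$-admissible, then*

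$$\operatorname{card}(\mathbb I_v)\le\frac9\varepsilon\Big(r+\big(1+\tfrac\varepsilon4\big)\frac{\mathbf f^*\mathbb 1}s\Big).$$

## 4. Polynomially decaying spectra.

Let $\lambda_j=j^{-\gamma}$, with $\gamma>1$. In this section $m$ is large, and implicit constants depend only on $\gamma$. Since $t_n\asymp n^{-\gamma}$, Theorem 2.4 gives the following optimal worst-case orders for samples of at most $m$ columns. With $n=\lfloor m/16\rfloor$, every local minimiser in Theorem 2.4(i) achieves all of them.

| Error map | $C_{\rm tr}$ | $C_{\rm F}$ | $C_{\rm sp}$ | $C_{\rm P}$, $C_{\rm PP}$ |
|---|---|---|---|---|
| Order | $m^{1-\gamma}$ | $m^{1-2\gamma}$ | $m^{-2\gamma}$ | $m^{-\gamma}$ |

**Proposition 4.1.** *We have $W_m\asymp m^{-\gamma}(\log m)^{\gamma+1}$.*

In the worst case, the bound (2.1) through $R$ thus loses a power of $\log m$ for $C_{\rm P}$ and $C_{\rm PP}$, and a power of $m$ for $C_{\rm F}$ and $C_{\rm sp}$. This is consistent with the different behaviour of these two groups of errors in [13, Section 5.2.1]. A polynomial loss can also affect the selected columns themselves.

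**Proposition 4.2.** *There exists $\mathbf K\in\mathcal K(\lambda)$ such that every minimiser $v$ of $R$ among the vectors with at most $m$ non-zero entries satisfies*

$$C_{\rm sp}(v)\gtrsim\Big(\frac{\log m}m\Big)^{2\gamma\theta}\quad\text{and}\quad C_{\rm F}(v)\gtrsim\Big(\frac{\log m}m\Big)^{(2\gamma-1)\theta},\quad\text{where }\theta=\frac{\gamma+1}{2\gamma}<1.$$

*This holds with or without the constraint $v\ge0$.*

## 5. Concluding discussion.

The relaxation $\Psi$ needs neither early stopping nor rounding, since each of its local minimisers is both sparse and accurate. Theorems 2.4 and 2.6 describe, for arbitrary profiles, what column sampling can achieve and how much of this the map $R$ can certify.

These guarantees have a computational price. Algorithm 1 works with a full matrix, and the sharpest choices of $\mathbf f$ use spectral information, so it does not compete in cost with the linear-time stochastic strategies of [13]. The optimality statements concern the worst case over $\mathcal K(\lambda)$, not individual matrices, and we have not tested the method numerically. Whether comparable approximate minimisers can be reached in time linear in $N$ remains open.

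## Appendix A. Technical results.

Let $\mathbf X=\mathbf K^{1/2}$, with columns $\mathbf x_i$, and let $\Pi$ be the orthogonal projection onto $\{\mathbf x_i:i\in\mathbb I_v\}^\perp$. Then $\mathbf E(v)=\mathbf X\Pi\mathbf X$, and so

$$\mathbf u^*\mathbf E(v)\mathbf u=\min\{(\mathbf u-\mathbf z)^*\mathbf K(\mathbf u-\mathbf z):\mathbf z\in\mathbb C^N\text{ supported in }\mathbb I_v\}.\tag{A.1}$$

**Lemma A.1.** *Every $v\in\Omega$ satisfies the last two inequalities of (2.2) and, in the notation (3.1), $\mathbf E(v)_{i,i}\le f_ib_i$ for all $i$. If $\mathbf f$ is $(r,\varepsilon)$-admissible, then*

$$\sum_{i\in\mathbb I_v}\Big(p_ib_i-\frac{p_i}{1+\varepsilon+p_i}\Big)\le r+\frac1s\sum_{i\in[N]}f_ib_i.\tag{A.2}$$

*Proof.* Write $\mathbf H=\mathbf H(v)$ and $\mathbf M=\mathbf H^{-1}$, so that $f_ib_i=\mathbf x_i^*\mathbf M\mathbf x_i$.

*Error bounds.* For $\mathbf y\ne0$ in the range of $\Pi$, we have

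$$0<\mathbf y^*\mathbf H\mathbf y=\|\mathbf y\|^2-\mathbf y^*\mathbf K\mathbf y/s\le\|\mathbf y\|^2.$$

Hence $\|\mathbf E\|_{\rm sp}=\|\mathbf X\Pi\|_{\rm sp}^2<s$. We now use twice the inequality $\mathbf z^*\mathbf A^{-1}\mathbf z\ge2\Re(\mathbf y^*\mathbf z)-\mathbf y^*\mathbf A\mathbf y$, valid for $\mathbf A\succ0$. With $\mathbf A=\mathbf H$, $\mathbf z=\mathbf x_i$ and $\mathbf y=\Pi\mathbf x_i$, it gives $f_ib_i\ge\|\Pi\mathbf x_i\|^2=\mathbf E_{i,i}$. With $\mathbf A=\mathbf I+\mathbf K/s$ and $\mathbf y=\Pi\mathbf z/2$, it gives $(\mathbf I+\mathbf K/s)^{-1}\succeq\Pi/2$. Multiplying on both sides by $\mathbf X$ yields the last inequality of (2.2).

*Inequality (A.2).* Taking traces in $\mathbf{MH}=\mathbf I$ gives

$$\sum_{i\in\mathbb I_v}p_ib_i=\operatorname{trace}(\mathbf I-\mathbf M)+\frac1s\sum_{i\in[N]}f_ib_i.\tag{A.3}$$

Let $\mathbf L$ be as in the definition of admissibility. Then $\mathbf L=\mathbf{XCX}$, where $\mathbf C=\mathbf X^\dagger\mathbf L\mathbf X^\dagger$ has rank at most $r$ and $0\preceq\mathbf C\preceq\mathbf I$. Let the columns of $\mathbf U$ form an orthonormal basis of $\ker\mathbf C$, so that $\mathbf{UU}^*\preceq\mathbf I-\mathbf C$. Let $\mathbf Y$ have columns $\mathbf y_i=\sqrt{v_i/s}\,\mathbf U^*\mathbf x_i$, $i\in\mathbb I_v$. Admissibility gives $\|\mathbf y_i\|^2\le p_i/(1+\varepsilon)$.

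By the Schur-complement formula,

$$\mathbf U^*\mathbf{MU}\succeq(\mathbf U^*\mathbf{HU})^{-1}\succeq(\mathbf I+\mathbf{YY}^*)^{-1}.$$

As $\mathbf M\succ0$, the orthogonal complement of $\ker\mathbf C$ contributes at most $r$ to the trace of $\mathbf I-\mathbf M$. The matrices $\mathbf{YY}^*$ and $\mathbf Y^*\mathbf Y$ have the same non-zero eigenvalues, and $(\mathbf A^{-1})_{i,i}\ge1/\mathbf A_{i,i}$ for $\mathbf A\succ0$. Therefore

$$\operatorname{trace}(\mathbf I-\mathbf M)\le r+\operatorname{trace}\big(\mathbf I-(\mathbf I+\mathbf Y^*\mathbf Y)^{-1}\big)\le r+\sum_{i\in\mathbb I_v}\frac{\|\mathbf y_i\|^2}{1+\|\mathbf y_i\|^2}\le r+\sum_{i\in\mathbb I_v}\frac{p_i}{1+\varepsilon+p_i}.$$

Substituting in (A.3) proves (A.2). ∎

The next construction extends the diagonal-plus-low-rank examples of [7, 12] to arbitrary profiles.

**Lemma A.2.** *Let $\lambda$ be a finitely supported profile, let $n=4m$, and suppose that $T_n>0$. There exists $\mathbf K_0$, with $\mathbf K_0/2\in\mathcal K(\lambda)$, whose error maps satisfy*

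$$B_{\rm X}(t_n)\le46\,C_{\rm X}(v)\qquad\text{and}\qquad\min\big(\|\lambda\|_2^2,\,T_n\|\lambda\|_1/m\big)\le74\,D(v)$$

*for all five $\mathrm X$ and all real $v$ with at most $m$ non-zero entries.*

*Proof. Construction.* If $T_n\ge n\lambda_n$, let $d=(d_i)_{i\in[N]}$ list the positive terms among $\lambda_{n+1},\lambda_{n+2},\dots$. Otherwise, let $d$ consist of $N=n$ copies of $\lambda_n$. Set $t=\frac1n\sum_id_i$. In both cases,

$$d_i\le\lambda_n\le t,\qquad t_n\le t,\qquad\sum_{j>n}\lambda_j^k\le\sum_id_i^k\quad(k=1,2).$$

We partition $[N]$ into $n$ groups, each of $d$-mass at least $t/2$. To do so, we extract groups of mass in $[t/2,t]$, using either one entry of size at least $t/2$ or an accumulation of smaller entries. This can be done $n$ times, and the remaining entries join the last group.

Let $g(i)\in[n]$ be the group of $i$, let $\mu_g$ be the mass of group $g$, and set $w_i=d_i/(n\mu_{g(i)})$. Each group has $w$-mass $1/n$, and

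$$w_i\le2d_i/(nt)\le2/n.\tag{A.4}$$

With $\omega$ a primitive $n$-th root of unity, the vectors $\mathbf u_j=(\sqrt{w_i}\,\omega^{jg(i)})_{i\in[N]}$, $j\in[n]$, are orthonormal. We set

$$\mathbf K_0=\operatorname{diag}(d)+\mathbf L,\qquad\mathbf L=\sum_{j\le n}\lambda_j\mathbf u_j\mathbf u_j^*.$$

Weyl's inequalities give $\lambda_j(\mathbf K_0)\le\lambda_j+\lambda_n$ for $j\le n$, and $\lambda_j(\mathbf K_0)\le d_{j-n}=\lambda_j$ for $n<j\le N$. Thus $\mathbf K_0/2\in\mathcal K(\lambda)$.

*Nyström errors.* Let $\mathbb I=\mathbb I_v$. By (A.4), we have $\sum_{i\notin\mathbb I}w_i\ge1/2$ and $\sum_{i\in\mathbb I}w_i/d_i\le1/(2t)$. For $\mathbf z$ supported in $\mathbb I$ and $\mathbf y=\mathbf u_j-\mathbf z$, the Cauchy–Schwarz inequality gives

$$\frac12\le\sum_{i\notin\mathbb I}w_i\le|\mathbf u_j^*\mathbf y|+\sum_{i\in\mathbb I}\sqrt{w_i}\,|y_i|\le\Big(\frac1{\lambda_j}+\frac1{2t}\Big)^{1/2}(\mathbf y^*\mathbf K_0\mathbf y)^{1/2}.$$

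By (A.1), it follows that $\mathbf u_j^*\mathbf E\mathbf u_j\ge\min(\lambda_j,t)/6$. The same formula gives $\mathbf E_{i,i}\ge d_i$ for $i\notin\mathbb I$. For $k=1,2$, we deduce that

$$n\lambda_n^k\le\sum_{j\le n}\min(\lambda_j,t)^k\le6^k\operatorname{trace}(\mathbf E^k),$$

and then that

$$\sum_{j>n}\lambda_j^k\le\operatorname{trace}(\mathbf E^k)+m\lambda_n^k\le(1+6^k/4)\operatorname{trace}(\mathbf E^k).\tag{A.5}$$

Hence $B_{\rm tr}(t)\le8.5\,C_{\rm tr}$, $B_{\rm F}(t)\le46\,C_{\rm F}$ and $B_{\rm sp}(t)\le36\,C_{\rm sp}$. Using (2.1), we also get

$$B_{\rm P}(t)\le6\operatorname{trace}(\mathbf{EL})+10\,C_{\rm F}\le16\,C_{\rm P}\le16\,C_{\rm PP}.$$

The first claim follows, since $t_n\le t$.

*Energy.* Let $\mathbf y=\mathbb 1-v$, $\mathbf Y=\operatorname{diag}(\mathbf y)$ and $\Lambda_k=\sum_{j\le n}\lambda_j^k$. As $\mathbf L_{i,i}=w_i\Lambda_1$, we have

$$D(v)=\operatorname{trace}(\mathbf K_0\mathbf Y\mathbf K_0\mathbf Y)=\sum_{j,k\le n}\lambda_j\lambda_k|\mathbf u_j^*\mathbf Y\mathbf u_k|^2+\sum_iy_i^2d_i(d_i+2w_i\Lambda_1).$$

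We keep the terms $j=k$ of the first sum and the terms $i\in\mathbb I$ of the second. Since $d_i\ge T_nw_i/2$ by (A.4), the Cauchy–Schwarz inequality yields

$$D(v)\ge\Lambda_2\Big(\sum_{i\in[N]}w_iy_i\Big)^2+\frac{T_n\|\lambda\|_1}{4m}\Big(\sum_{i\in\mathbb I}w_iy_i\Big)^2.$$

The two sums in parentheses differ by $\sum_{i\notin\mathbb I}w_i\ge1/2$, so one of them has modulus at least $1/4$. Thus $\min(\Lambda_2,T_n\|\lambda\|_1/m)\le64D(v)$. Finally, (A.5) and (2.1) give $\|\lambda\|_2^2-\Lambda_2\le10D(v)$. ∎

**Lemma A.3.** *Let $\lambda$ be a profile with $\lambda_n>0$, and let $1\le q\le n(n-1)/2$. There exist $\rho>0$ and $\mathbf K_1\in\mathcal K(\lambda)$, of order $q$, such that the associated matrix $\mathbf S$ satisfies $\mathbf S\succeq\frac{\rho^2}2\mathbf I$, and*

$$G_{2q+n}\le(2q+n)\rho+2\sqrt{T_n\|\lambda\|_1}.$$

*Proof.* Among the simple graphs on $[n]$ with $q$ edges, choose one maximising $\prod_j\lambda_j^{d_j}/d_j!$, where $d_j$ is the degree of $j$. Let $\rho^2$ be the minimum of $\lambda_j\lambda_k/(d_jd_k)$ over its edges $\{j,k\}$.

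To each edge $e=\{j,k\}$, we associate the vector

$$\mathbf z_e=\sqrt{\lambda_j/(2d_j)}\,\mathbf e_j+\sqrt{\lambda_k/(2d_k)}\,\mathbf e_k,$$

and we let $\mathbf K_1$ be the Gram matrix of these vectors. Since $\mathbf z_e\mathbf z_e^*\preceq\frac{\lambda_j}{d_j}\mathbf e_j\mathbf e_j^*+\frac{\lambda_k}{d_k}\mathbf e_k\mathbf e_k^*$, we have $\sum_e\mathbf z_e\mathbf z_e^*\preceq\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and so $\mathbf K_1\in\mathcal K(\lambda)$. Each $\mathbf z_e\mathbf z_e^*$ has two off-diagonal entries of size at least $\rho/2$, in positions used by no other edge. For real $\mathbf y$, it follows that

$$\mathbf y^*\mathbf S\mathbf y=\Big\|\sum_ey_e\mathbf z_e\mathbf z_e^*\Big\|_{\rm F}^2\ge\frac{\rho^2}2\|\mathbf y\|^2.$$

Now let $j\ne k$ be non-adjacent vertices. Removing an edge that attains $\rho^2$ divides the maximised product by $\rho^2$. Inserting $\{j,k\}$ afterwards multiplies it by at least $\lambda_j\lambda_k/((d_j+1)(d_k+1))$. By maximality, this last quantity is at most $\rho^2$. The numbers $\alpha_j=\rho(d_j+1)/\lambda_j$ therefore satisfy $\alpha_j\alpha_k\ge1$ for all but at most $2q+n$ ordered pairs in $[n]^2$. They also satisfy $\sum_{j\le n}\alpha_j\lambda_j=(2q+n)\rho$.

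Fix $\beta\in(0,1]$. For $j\le n$, let $\alpha_j'$ be the point of $[\beta,1/\beta]$ nearest to $\alpha_j$, and for $j>n$, let $\alpha_j'=1/\beta$. This clipping is monotone and commutes with inversion, so it preserves the inequalities $\alpha_j\alpha_k\ge1$. Products involving an index larger than $n$ are also at least $1$. Hence $\alpha'\in\mathcal W_{2q+n}$, and

$$G_{2q+n}\le(2q+n)\rho+\beta\|\lambda\|_1+T_n/\beta.$$

Taking the infimum over $\beta$ completes the proof. ∎

## Appendix B. Proofs.

*Proof of Theorem 2.2. Existence.* Let $\mathbf V=\operatorname{diag}(v)$. By Hadamard's inequality,

$$\det\mathbf H(v)\le\det(\mathbf I+\mathbf V^{1/2}\mathbf K\mathbf V^{1/2}/s)\le\prod_i(1+p_i\mathbf K_{i,i}/f_i).\tag{B.1}$$

As $\varphi$ grows linearly, $\Psi(v)\to\infty$ when $\|v\|\to\infty$. The same holds when $\det\mathbf H(v)\to0$. The sublevel sets of $\Psi$ are thus compact, and a minimiser exists.

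*Accuracy.* We have $\partial_i\Psi=f_i(\varphi'(p_i)-b_i)/s$. At a stationary point, therefore,

$$b_i\le1\ \text{ for all }i,\qquad b_i=\varphi'(p_i)\ \text{ for }i\in\mathbb I_v,\tag{B.2}$$

and Lemma A.1 gives (2.2).

*Sparsity.* Let $v$ be a local minimiser, $\mathbf M=\mathbf H(v)^{-1}$ and $\mathbb F=\{i:0<p_i<1\}$. For $i\in\mathbb F$, we have $b_i=1/(1+p_i)$, so (3.2) vanishes for all $p\in[0,1]$. For small $|\delta|$, the vector $v+\delta\mathbf e_i$ is then also a local minimiser, with the same support. By (B.2), this perturbation leaves $b_j$ unchanged for $j\in\mathbb I_v\setminus\{i\}$. By the Sherman–Morrison formula, it changes $f_jb_j$ by $-\delta|\mathbf x_i^*\mathbf M\mathbf x_j|^2/(s+\delta f_ib_i)$. Consequently,

$$\mathbf x_i^*\mathbf M\mathbf x_j=0\quad\text{for }i\in\mathbb F\text{ and }j\in\mathbb I_v\setminus\{i\}.\tag{B.3}$$

Let $\tilde v\in\Omega$ be obtained from $v$ by raising $p_i$ to $1$ for every $i\in\mathbb F$, and mark the corresponding quantities with tildes. The support is unchanged. Since $\tilde{\mathbf H}\succeq\mathbf H$, we have $\tilde b_i\le b_i\le1$ for all $i$. For $j\in\mathbb I_v$, (B.3) gives $\tilde{\mathbf H}\mathbf M\mathbf x_j=(1+(\tilde p_j-p_j)b_j)\mathbf x_j$. Hence, by (B.2),

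$$\tilde b_j=\frac{b_j}{1+(\tilde p_j-p_j)b_j}=\frac12,$$

whether or not $j\in\mathbb F$. We apply (A.2) to $\tilde v$. Its right-hand side is at most $r+\mathbf f^*\mathbb 1/s$. As $\tilde p_j\ge1$, each term on its left-hand side satisfies

$$\tilde p_j\Big(\frac12-\frac1{1+\varepsilon+\tilde p_j}\Big)\ge\frac12-\frac1{2+\varepsilon}=\frac\varepsilon{4+2\varepsilon}.$$

This proves (2.3). ∎

*Proof of Corollary 2.3.* The vector $\mathbf f$ is $(r,\varepsilon/2)$-admissible, and $\mathbf f^*\mathbb 1=(1+\varepsilon)T$. The error bounds follow from (2.2), and (2.3) gives at most $(2+8/\varepsilon)(2+\varepsilon)r\le30r/\varepsilon$ columns. ∎

*Proof of Theorem 2.4.* (i) The vector $\mathbf f$ is $(n,2)$-admissible, and $\mathbf f^*\mathbb 1/s\le3n+1/8$. By (2.3), the integer $\operatorname{card}(\mathbb I_v)$ is at most $16n+1/2$. Since $\mathbf E\preceq\mathbf K$ and $\|\mathbf E\|_{\rm sp}<s$, we have $\lambda_j(\mathbf E)\le\min(\lambda_j,s)$. This settles $\mathrm X\in\{\rm tr,F,sp\}$. The last inequality of (2.2) gives

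$$C_{\rm P}\le2\sum_j\frac{s\lambda_j(\mathbf K)^2}{\lambda_j(\mathbf K)+s}\le2B_{\rm P}(s),$$

and $C_{\rm PP}\le2C_{\rm P}$.

(ii) We may assume that $T_{4m}>0$. For finitely supported $\lambda$, we use the matrix $\mathbf K_0/2$ of Lemma A.2; halving a matrix divides each error map by at most $4$. For a general profile, we apply this to its finite truncations and conclude by monotone convergence. ∎

*Proof of Proposition 2.5.* The map $\Phi$ is continuous and coercive, so it has a minimiser. Here we write $p_i=f_iv_i/h$. At a stationary point, $(\mathbb 1-v)^*\nabla\Phi(v)\ge0$. Since $(\mathbb 1-v)^*\nabla D(v)=-2D(v)$, we obtain

$$2D(v)\le16h\sum_if_i\varphi'(p_i)(1-v_i)\le16h\big(\mathbf f^*\mathbb 1-\tfrac12\mathbf f^*v\big).$$

As $\mathbf f^*\mathbb 1=\sum_j\alpha_j\lambda_j(\mathbf K)$, this gives the error bound. It also gives $\sum_ip_i\le2n$, so at most $2n$ indices satisfy $p_i\ge1$.

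Let $v$ now be a local minimiser, and let $\mathbb F=\{i:0<p_i<1\}$. We bound the size of $\mathbb F$ by comparing a dimension with a trace, as is done for discrepancy walks [14]. For real $\mathbf y$ supported in $\mathbb F$, the second-order necessary condition reads

$$\mathbf y^*\mathbf S\mathbf y\ge8\sum_i\frac{f_i^2y_i^2}{(1+p_i)^2}\ge2\sum_if_i^2y_i^2.\tag{B.4}$$

Write the Hermitian matrix $\mathbf A(\mathbf y)=\sum_iy_i\mathbf x_i\mathbf x_i^*$ in the basis $\{\mathbf u_j\}$. We split $\mathbf y^*\mathbf S\mathbf y=\|\mathbf A(\mathbf y)\|_{\rm F}^2$ as $Q_0(\mathbf y)+Q_1(\mathbf y)$, where $Q_0$ collects the entries $(j,k)$ with $\alpha_j\alpha_k<1$. These entries form a symmetric set of size at most $n$, so $Q_0$ vanishes on a subspace of real codimension at most $n$. In addition,

$$Q_1(\mathbf e_i)\le\Big(\sum_j\alpha_j|\mathbf u_j^*\mathbf x_i|^2\Big)^2=f_i^2.$$

Endow $\mathbb R^{\mathbb F}$ with the squared norm $\sum_if_i^2y_i^2$. The PSD form $Q_1$ then has trace at most $\operatorname{card}(\mathbb F)$. By (B.4), at least $\operatorname{card}(\mathbb F)-n$ of its eigenvalues are $2$ or more. Hence $\operatorname{card}(\mathbb F)\le2n$, and $v$ has at most $4n$ non-zero entries. ∎

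*Proof of Theorem 2.6.* The upper bound follows from Proposition 2.5, by taking the infimum over $\alpha$, and from $R(0)\le\|\lambda\|_2^2$. (Given the splitting $Q_0+Q_1$, a bound of this type could also be derived from [16, Theorem 1.4] by a change of measure.)

For the lower bound, observe that a lower bound on $D$ over all real vectors with at most $m$ non-zero entries also applies to $R$. Lemma A.2, applied to truncations of $\lambda$, thus gives

$$\min\big(\|\lambda\|_2^2,\,T_{4m}\|\lambda\|_1/m\big)\le296\,W_m,\tag{B.5}$$

an inequality which is trivial if $T_{4m}=0$. Let $n$ be the smaller of $4m$ and the number of positive terms of $\lambda$, so that $T_n=T_{4m}$.

Suppose first that $n(n-1)/2<2m$. Then $n<4m$, $T_n=0$ and $n^2<8m$. Taking $\alpha_j=\beta$ for $j\le n$ and $\alpha_j=1/\beta$ for $j>n$, with $\beta\to0$, shows that $G_{8m}=0$. There is then nothing to prove.

Otherwise, we apply Lemma A.3 with $q=2m$. If $v$ has at most $m$ non-zero entries, then at least $m$ entries of $\mathbb 1-v$ equal $1$, and so $W_m\ge m\rho^2/2$. As $2q+n\le8m$, we also have $G_{8m}\le8m\rho+2\sqrt{T_{4m}\|\lambda\|_1}$. Therefore

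$$\frac{G_{8m}^2}{8m}\le16m\rho^2+\frac{T_{4m}\|\lambda\|_1}m.$$

Together with (B.5), this gives $\Gamma_{8m}\le32W_m+296W_m$. No sign condition on $v$ was used. ∎

*Proof of Theorem 3.1.* We have $\Psi(\mathbb 1)\le\mathbf f^*\mathbb 1/s$. From (B.1) and $\varphi(p)\ge\log(1+p)$, we get $\Psi\ge-\sum_i\log\max(1,\mathbf K_{i,i}/f_i)$. No update increases $\Psi$, so the bound on the number of updates follows.

Let $\eta=\varepsilon/10$, so that $e^\eta\le1+\varepsilon/9$. At termination, each $p_i$ is zero or larger than $1$, and (3.2) gives

$$1+(p-p_i)b_i\le\exp\big(\eta+\varphi(p)-\varphi(p_i)\big)\quad\text{for all }p\ge0.\tag{B.6}$$

This includes the infeasible values of $p$, for which the left-hand side is non-positive. Taking $p=p_i+1$ and using the concavity of $\varphi$, we obtain $b_i\le2e^\eta-1\le1+\varepsilon/4$. Lemma A.1 then yields the error bounds.

It remains to show that each term on the left of (A.2) is at least $\varepsilon/9$. If $1<p_i\le4$, then (B.6) with $p=0$ gives $p_ib_i\ge1-e^\eta/(1+p_i)$. The term is then at least

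$$\frac{1+\varepsilon}{1+\varepsilon+p_i}-\frac{e^\eta}{1+p_i}\ge\frac\varepsilon{1+p_i}\Big(\frac{p_i}{2+p_i}-\frac19\Big)\ge\frac\varepsilon9,$$

the last inequality being equivalent to $(p_i-1)(p_i-4)\le0$. If $p_i>4$, then (B.6) with $p=p_i-1$ gives $b_i\ge1-e^{-2/5}>0.3$, and the term exceeds $0.2$. ∎

*Proof of Proposition 4.1.* By Theorem 2.6 and the monotonicity of $W_m$, it suffices to show that

$$G_n\asymp n^{(1-\gamma)/2}(\log n)^{(\gamma+1)/2}.\tag{B.7}$$

For an integer $M\ge2$, let $\alpha_j=(\min(j,M)/\sqrt M)^{\gamma-1}$. Then $\alpha_j\alpha_k<1$ exactly when $jk<M$, which holds for at most $M(1+\log M)$ pairs. In addition, $\sum_j\alpha_j\lambda_j\lesssim M^{(1-\gamma)/2}\log M$. A suitable $M\asymp n/\log n$ gives the upper bound in (B.7).

Conversely, let $\alpha\in\mathcal W_n$, and let $k$ be the smallest integer with $(k+1)2^k\ge8n$, so that $2^k\asymp n/\log n$. For $0\le l\le k$, let $J_l=\{2^l,\dots,2^{l+1}-1\}$, let $\mu_l$ be the mean of $\alpha$ over $J_l$, and set

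$$A_l=\sum_{j\in J_l}\alpha_j\lambda_j\ge2^{-\gamma}2^{l(1-\gamma)}\mu_l.$$

At least half of the indices in $J_l$ satisfy $\alpha_j\le2\mu_l$. If $4\mu_l\mu_{k-l}<1$, then $J_l\times J_{k-l}$ contains at least $2^k/4$ pairs whose weights have product less than $1$. These rectangles are disjoint, so this happens for at most $(k+1)/2$ values of $l$. For every other $l$,

$$A_l+A_{k-l}\ge2\sqrt{A_lA_{k-l}}\ge2^{-\gamma}2^{k(1-\gamma)/2}.$$

Summing gives $\sum_j\alpha_j\lambda_j\gtrsim(k+1)2^{k(1-\gamma)/2}$, which is the lower bound in (B.7). ∎

*Proof of Proposition 4.2.* We apply Lemma A.3 with $q=m$ and $n=2m$. Since $\sqrt{T_{2m}}\asymp m^{(1-\gamma)/2}$, (B.7) shows that, for large $m$ and some $c>0$ depending only on $\gamma$,

$$\rho\ge\rho_0:=c\,(\log m/m)^{(\gamma+1)/2}.$$

Let $\ell=\lfloor(2/\rho_0)^{1/\gamma}\rfloor$ and $\mathbf K'=\mathbf K_1\oplus\frac{\rho_0}2\mathbf I_\ell$. Both blocks belong to $\mathcal K(\lambda)$, so $\lambda_j(\mathbf K')\le\lambda_{\lceil j/2\rceil}$ and $\mathbf K=2^{-\gamma}\mathbf K'\in\mathcal K(\lambda)$. By homogeneity, it suffices to treat $\mathbf K'$.

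The indicator vector of the first block has $m$ non-zero entries, and its energy $D$ equals $\ell\rho_0^2/4$. Suppose that a vector $v$ with at most $m$ non-zero entries has $k\ge1$ of them in the second block. It then has at least $k$ zeros in the first block, and so

$$R(v)\ge k\rho_0^2/2+(\ell-k)\rho_0^2/4>\ell\rho_0^2/4.$$

A minimiser therefore selects no column of the second block. Hence $C_{\rm sp}(v)\ge\rho_0^2/4$ and $C_{\rm F}(v)\ge\ell\rho_0^2/4\asymp\rho_0^{2-1/\gamma}$, which are the stated bounds. ∎
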